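\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\der}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\title{\bf The Critical Input Failure Ratio for Second-order Lag Consensus\\ in Large Undirected Networks with Fixed Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

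\begin{document}
\maketitle

\begin{abstract}
We study the largest fraction of time for which the leader's input may fail in second-order lag consensus. The $N$ followers are double integrators on a connected undirected graph. The coupling gains $c_1,c_2$ and the maximal length of a control cycle are fixed, and one follower is pinned with a fixed gain $\kappa$. Without noise, the smallest critical failure ratio over all such networks is $(\pi+o(1))\,c_2\sqrt{\kappa/(c_1N)}$. We also find the exact asymptotic ratio of every sufficiently well connected network, including expanders and Newman--Watts small worlds. Just above it, a deterministic failure schedule makes the expected error grow exponentially, whatever the perception noise. For bounded degrees, a ratio of order $N^{-1/2}$ remains tolerable under weak symmetric noise. In contrast, a noise-free path with link weights $c_1/c_2^2$, pinned at one end, tolerates any given ratio below one once it is long enough.
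\end{abstract}

\section{Introduction}

In a multi-agent cyber-physical system, only a few agents usually hear the leader, and their access to it can be interrupted. Lag consensus asks all followers to reproduce the leader's motion after a prescribed delay \cite{WangMa}. Zhang, Lizzio, Ma and Nagahara \cite{source} recently gave sufficient conditions for second-order lag consensus under noisy digital-twin perception and intermittent input failures. In their model a failure removes the pinning input, while the followers stay coupled to each other. They simulate a small-world network with one pinned follower and a failure ratio of $0.7$. With fixed gains and a fixed set of pins, however, their conditions hold only for networks of bounded size (Remark~\ref{rem:source}). This leaves open how much failure a large network can really tolerate.

Several lines of work bear on this question. Tegling, Bamieh and Sandberg \cite{TBS} showed that fixed-gain consensus can lose stability as the network grows, for agents of order at least three and for second-order agents on certain digraphs. The effect of a leader on expanders is treated in \cite{TMS}. Second-order consensus on fixed undirected graphs is stable at every size. Baumann, Sokolov and Tyloo \cite{BST} found that it can be destroyed by parametric resonance when all links are multiplied by one sinusoidal signal. The modes then decouple, and a small-amplitude approximation gives a resonance condition for each of them. Chikmagalur and Bamieh \cite{CB} located the resonances of periodically forced oscillator networks by multiple-scale analysis. A single double integrator can be stabilized at any level of persistent excitation if the gain is chosen for that level \cite{CCLS}, though at low levels not at an arbitrary rate \cite{CS}. To our knowledge, no earlier result determines the tolerable failure ratio as a function of the network size.

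The instability in this paper is also a parametric resonance, but the setting differs in three ways. A failure switches the pinning gain off completely, it couples the modes, and its timing is arbitrary. Moreover, we need estimates that are uniform in the network. This matters for the answer, because the single-mode resonance condition turns out to be asymptotically exact on expanders and wrong on paths.

Our results concern connected undirected networks with fixed gains and a fixed bound on the cycle length. The critical ratio $\psi_c$ is defined for noise-free double integrators. It bounds from above what any criterion can certify under the hypotheses of \cite{source}. The contributions are the following.
(i) We compute $\psi_c$ asymptotically for well connected networks. On expanders with $\ell=o(N)$ equally pinned followers it has order $\sqrt{\ell/N}$, so a fixed failure ratio requires pinning a positive fraction of the followers.
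(ii) For one pin we prove $\psi_c\ge(\pi-o(1))c_2\sqrt{\kappa/(c_1N)}$ on every weighted graph, and the constant $\pi$ is optimal. For bounded degrees, the order $N^{-1/2}$ survives weak symmetric noise and small nonlinearities.
(iii) We prove $\psi_c\to1$ on paths with link weights $c_1/c_2^2$ that are pinned at one end. Thus adding links can turn almost complete tolerance into almost none.

Section~\ref{sec:pre} recalls the model, and Section~\ref{sec:prob} defines the critical ratio. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} applies them to two examples, and Section~\ref{sec:con} concludes. The longer proofs are in the Appendix.

\emph{Notation:} We write $|\cdot|$ for the Euclidean norm, $\one$ for the all-ones vector, $e_1$ for the first coordinate vector, and $h^+=\max\{h,0\}$. Symmetric matrices are ordered as quadratic forms. The relations $a\sim b$ and $a\asymp b$ mean that $a/b$ tends to one and that $a/b$ stays between positive constants, respectively.

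\section{Preliminaries and Lag Consensus}\label{sec:pre}

\subsection{Graph Theory}

Let $L$ be the Laplacian of a graph on $N\ge2$ followers with weights $a_{ij}\ge0$. Let $K=\mathrm{diag}\{\kappa_1,\dots,\kappa_N\}\ge0$ contain the pinning gains.

\begin{assumption}[Network Topology]\label{as:top}
The follower graph is undirected and connected, and $K\ne0$.
\end{assumption}

This assumption holds throughout. The matrix $M=L+K$ then has eigenvalues $0<\lambda_1<\lambda_2\le\dots\le\lambda_N$ and orthonormal eigenvectors $\varphi_j$, with $\varphi_1$ positive. Let $\mu$ be the second smallest eigenvalue of $L$. Testing $M$ on $\one$ and using $M\ge L$ gives
\begin{equation}\label{eq:eig}
\lambda_1\le \operatorname{tr}(K)/N,\qquad \lambda_2\ge\mu .
\end{equation}
We say that there is \emph{one pin} if $K=\kappa e_1e_1^\top$. In that case we set $R=e_1^\top L^\dagger e_1\le1/\mu$, where $L^\dagger$ is the pseudoinverse. This is the effective resistance from the pinned node to a sink spread uniformly over the network.

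\subsection{Second-order Lag Error Dynamics}

The leader obeys $\dot x_0=v_0$, $\dot v_0=f(x_0,v_0)$, where $f$ has Lipschitz constants $\rho_1$ in position and $\rho_2$ in velocity. We take scalar agents to lighten the notation. For a lag $\tau\ge0$, the errors are $\tilde x_i(t)=x_i(t)-x_0(t-\tau)$ and $\tilde v_i(t)=v_i(t)-v_0(t-\tau)$, and we put $\xi=(\tilde x,\tilde v)$. Let $\chi(t)=1$ during an input failure and $\chi(t)=0$ otherwise. The error dynamics of \cite[Proposition~1]{source} are
\begin{equation}\label{eq:sde}
\begin{aligned}
\der\tilde x&=\tilde v\,\der t,\\
\der\tilde v&=\big[F-(L+(1-\chi)K)(c_1\tilde x+c_2\tilde v)\big]\der t-(1-\chi)D(\beta_1\tilde x+\beta_2\tilde v)\,\der W .
\end{aligned}
\end{equation}
Here $c_1,c_2>0$, $W$ is a scalar Wiener process, and $D$ is the Laplacian of the noise gains $\sigma_{ij}\ge0$ on the links. The vector $F$ has entries $f(x_i,v_i)-f(x_0(t-\tau),v_0(t-\tau))$, so $|F|\le\rho_1|\tilde x|+\rho_2|\tilde v|$. Following \cite{source}, lag consensus means $\Ex|\xi(t)|\to0$ for all initial states.

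\section{Lag Consensus under Input Failures: The Critical Ratio}\label{sec:prob}

\subsection{Input Failures}

A schedule is a deterministic sequence $0=t_0<s_0\le t_1<s_1\le\cdots$. The input is active on $[t_k,s_k]$ and fails on $(s_k,t_{k+1})$. We call $[t_k,t_{k+1}]$ a cycle.

\begin{assumption}[Failure Schedules]\label{as:fail}
For given $\delta>0$ and $\psi\in[0,1)$, every cycle satisfies
\[
s_k-t_k\ge\theta:=(1-\psi)\delta,\qquad t_{k+1}-t_k\le\delta .
\]
\end{assumption}

These are the bounds of \cite[Assumption~3]{source}. Denote the set of such schedules by $\mathcal S(\psi,\delta)$. It increases with $\psi$. Each failure lasts at most $\psi\delta$ and occupies at most a fraction $\psi$ of its cycle.

\subsection{Problem Definition}

With $f=0$ and no noise, \eqref{eq:sde} becomes the \emph{nominal system}
\begin{equation}\label{eq:nom}
\ddot{\tilde x}=-(L+(1-\chi)K)(c_1\tilde x+c_2\dot{\tilde x}).
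\end{equation}

\begin{definition}[Critical failure ratio]
A ratio $\psi$ is \emph{tolerable} if, for each schedule in $\mathcal S(\psi,\delta)$, every solution of \eqref{eq:nom} satisfies $\xi(t)\to0$. The \emph{critical ratio} $\psi_c$ is the supremum of the tolerable ratios.
\end{definition}

The ratio $0$ is always tolerable, since each polynomial $s^2+\lambda_j(c_2s+c_1)$ is Hurwitz.

\begin{problem}
With the gains and $\delta$ fixed, determine how $\psi_c$ depends on the size and topology of the network.
\end{problem}

\section{Main Results: Limits of Failure Tolerance}\label{sec:main}

\subsection{Reduction to the Nominal System}

\begin{proposition}\label{prop:mean}
Let $f=0$. For any $\beta_1,\beta_2$ and $\sigma_{ij}$, the mean $\Ex\xi$ of a solution of \eqref{eq:sde} with deterministic initial state solves \eqref{eq:nom}. Hence, if $\psi>\psi_c$, lag consensus fails for some schedule in $\mathcal S(\psi,\delta)$.
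\end{proposition}
\begin{proof}
The equation is linear with bounded deterministic coefficients, so the It\^o integral has mean zero. The last claim follows from $\Ex|\xi|\ge|\Ex\xi|$.
\end{proof}

\begin{remark}\label{rem:source}
The function $f=0$ lies in every Lipschitz class. Therefore no improvement of \cite[Theorem~1]{source} that covers such a class and all of $\mathcal S(\psi,\delta)$ can allow $\psi>\psi_c$. Condition (i) of that theorem forces its matrix $R_1$ to be positive semidefinite, and so $c_2^2\lambda_1\ge c_1$. By \eqref{eq:eig}, it cannot hold when $N>c_2^2\operatorname{tr}(K)/c_1$.
\end{remark}

\subsection{The Threshold of Well Connected Networks}

For any set of pins, define
\begin{equation}\label{eq:Psi}
\Psi=\frac{\pi c_2}{\sqrt{c_1}}\;\frac{\lambda_1^{3/2}}{\varphi_1^\top K\varphi_1},
\qquad
\varepsilon=\sqrt\Psi+\frac{\Psi}{\sqrt{\lambda_2}} .
\end{equation}

\begin{theorem}\label{thm:exact}
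Fix $c_1,c_2,\delta,\bar\kappa>0$. There are $\varepsilon_0,C>0$, depending only on these numbers, such that every network with $K\le\bar\kappa I$ and $\varepsilon\le\varepsilon_0$ satisfies
\[
(1-C\varepsilon)\Psi\le\psi_c\le(1+C\varepsilon)\Psi .
\]
If $(1+C\varepsilon)\Psi\le\psi<1$ and $f=0$, there are a schedule in $\mathcal S(\psi,\delta)$ and an initial state for which $\Ex|\xi(t)|$ grows exponentially, for all $\beta_1,\beta_2$ and $\sigma_{ij}$.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:lemma} and~\ref{app:thms}.
\end{proof}

\begin{corollary}\label{cor}
Fix $c_1,c_2,\delta,\kappa>0$ and consider a sequence of networks with $N\to\infty$.
\begin{enumerate}
\item[(i)] If there is one pin and $(1+R)(1+1/\mu)=o(N)$, then
\[
\psi_c\sim\pi c_2\sqrt{\frac{\kappa(1+\kappa R)}{c_1N}} .
\]
The hypothesis holds whenever $\mu\sqrt N\to\infty$.
\item[(ii)] If $\mu$ is bounded away from zero and exactly $\ell=o(N)$ followers are pinned, each with gain $\kappa$, then $\psi_c\asymp\sqrt{\ell/N}$, wherever the pins are placed.
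\end{enumerate}
In both cases $\varepsilon\to0$, so the divergence statement of Theorem~\ref{thm:exact} applies.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:thms}.
\end{proof}

\begin{remark}
The network swings slowly about the delayed leader, with a damping ratio of order $\sqrt{\lambda_1}$. The destabilizing schedule lengthens the failures while the network moves away from the leader and shortens them while it returns. This is the classical way to pump a swing \cite{PK}. The leading term $\Psi$ does not contain $\delta$, so choosing a shorter fixed cycle does not raise the asymptotic threshold.
\end{remark}

\subsection{The Sharp Bound for All Networks}

\begin{theorem}\label{thm:all}
Fix $c_1,c_2,\delta,\kappa>0$. There is $C>0$ such that every network with one pin, with arbitrary link weights, satisfies
\[
\psi_c\ge\big(1-CN^{-1/4}\big)\,\pi c_2\sqrt{\frac{\kappa}{c_1N}} .
\]
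The constant $\pi$ is optimal: complete graphs with unit weights have $\psi_c\sim\pi c_2\sqrt{\kappa/(c_1N)}$.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:lemma} and~\ref{app:thms}.
\end{proof}

The same order is attainable for the full stochastic model, at a noise level that does not shrink with $N$.

\begin{proposition}\label{prop:noise}
Fix $c_1,c_2,\delta,\kappa,\bar d>0$. There is $c>0$ with the following property. Suppose that there is one pin, that $\sum_ja_{ij}\le\bar d$ and $\sigma_{ij}=\sigma_{ji}\le a_{ij}$ for all $i,j$, and that
\[
|\beta_1|,|\beta_2|\le c,\qquad\rho_1\le c\lambda_1^{3/2},\qquad\rho_2\le c\lambda_1,\qquad\psi\le cN^{-1/2}.
\]
Then $\Ex|\xi(t)|^2\to0$ exponentially for every schedule in $\mathcal S(\psi,\delta)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:noise}.
\end{proof}

\subsection{Networks That Tolerate Almost Permanent Failure}

By \eqref{eq:eig}, every large network with one pin has a lightly damped mode. One might therefore expect $\psi_c\to0$ for all of them. This is false.

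\begin{theorem}\label{thm:path}
Fix $c_1,c_2,\delta,\kappa>0$ and $\psi<1$. Consider the path $1,2,\dots,N$ with link weights $c_1/c_2^2$ and one pin at node $1$. There is $N_0$ such that, for $N\ge N_0$ and every schedule in $\mathcal S(\psi,\delta)$, all solutions of \eqref{eq:nom} decay exponentially. Hence $\psi_c\to1$ as $N\to\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:path}.
\end{proof}

\begin{remark}
On a path, errors travel as waves. A failure mainly delays the reflection of a wave at the pinned end, and a delay does not increase its height. The theorem concerns stability only. Paths converge slowly, and we make no attempt to estimate $N_0$.
\end{remark}

\section{Examples}\label{sec:ex}

Both examples are analytic. They use unit link weights, one pin, and $c_1=c_2=1$, which are the coupling gains of \cite[Example~2]{source}.

\begin{example}[Small world networks]
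Start from a ring and add each missing link independently with probability $b/N$, where $b>0$ is fixed. With probability $1-O(N^{-3})$, the lazy random walk on this Newman--Watts graph has mixing time $O(\log^2N)$ \cite[Theorem~1]{ABL}. The relaxation time is at most $1+t_{\rm mix}/\log2$ \cite[Theorem~12.5]{LP}. Since all degrees are at least one, $1/\mu=O(\log^2N)$. Corollary~\ref{cor}(i) then gives
\[
\psi_c\sim\pi\sqrt{\kappa(1+\kappa R)/N}=O\big(N^{-1/2}\log N\big),
\]
whichever node is pinned. So every fixed positive failure ratio eventually admits a destabilizing schedule. Now delete all shortcuts and one ring link at the pinned node. By Theorem~\ref{thm:path}, the remaining network has $\psi_c\to1$ with the same gains and the same pin.
\end{example}

\begin{example}[Failure of the single-mode prediction]
On the path, $\varphi_1(i)$ is proportional to $\cos(\vartheta(N+\frac12-i))$ and $\lambda_1=4\sin^2(\vartheta/2)$, where
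\[
\kappa\cos\big(\vartheta(N-\tfrac12)\big)=2\sin(\vartheta/2)\sin(N\vartheta),\qquad 0<\vartheta(N-\tfrac12)<\pi/2 .
\]
Thus $N\vartheta\to\pi/2$ and $\kappa\varphi_1(1)^2\sim2\vartheta^2/(\kappa N)$, which gives $\Psi\to\pi^2\kappa/4$. This limit is arbitrarily small for small $\kappa$, while $\psi_c\to1$. Hence smallness of $\Psi$ alone does not imply the conclusion of Theorem~\ref{thm:exact}.
\end{example}

\section{Conclusion}\label{sec:con}

For noise-free double integrators with fixed gains and one pin, the failure ratio that all connected undirected networks of size $N$ tolerate is $(\pi+o(1))c_2\sqrt{\kappa/(c_1N)}$. Complete graphs attain this value and expanders are within a constant factor of it, whereas suitably weighted paths have a critical ratio tending to one. The impossibility results hold for every level of perception noise. It remains open to find the exact threshold in the presence of noise, to treat digraphs, and to decide which other networks share the tolerance of the path.

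\section*{Appendix}
\setcounter{subsection}{0}

Use $(c_1/c_2)t$ as the time variable and multiply $L$ and $K$ by $c_2^2/c_1$. This reduces the model to $c_1=c_2=1$. It leaves $\psi$, $\psi_c$ and $\Psi$ unchanged, and it changes the other parameters by factors depending only on $c_1,c_2$. We use this normalization throughout the Appendix and write $x,v$ for $\tilde x,\tilde v$. The constant $C$ may change from line to line.

\subsection{A Resonance Estimate That Is Uniform in the Network}\label{app:lemma}

Here $C$ depends only on $\delta$ and $\bar\kappa$, where $K\le\bar\kappa I$. Set
\[
b_j=K^{1/2}\varphi_j,\qquad q_j=\varphi_j^\top x,\qquad y=K^{1/2}(x+v),\qquad u=\chi y .
\]
Then \eqref{eq:nom} reads
\begin{equation}\label{eq:modal}
\ddot q_j+\lambda_j(\dot q_j+q_j)=b_j^\top u,\qquad y=\sum_jb_j(q_j+\dot q_j).
\end{equation}
Since $K\le M$,
\begin{equation}\label{eq:sums}
\sum_jb_jb_j^\top=K\le\bar\kappa I,\qquad\sum_j\frac{b_jb_j^\top}{\lambda_j}=K^{1/2}M^{-1}K^{1/2}\le I .
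\end{equation}
We select a set $\mathcal I$ of slow modes in one of two ways:
\begin{enumerate}
\item[(a)] $\lambda_1\le1$ and $\mathcal I=\{1\}$;
\item[(b)] there is one pin, $\mathcal I=\{j:\lambda_j\le1\}$, and signs are chosen so that $\varphi_j(1)\ge0$.
\end{enumerate}
In both cases
\begin{equation}\label{eq:slow}
\sum_{j\in\mathcal I}|b_j|^2/\lambda_j\le1,\qquad b_j^\top b_l=|b_j||b_l|\quad(j,l\in\mathcal I).
\end{equation}
For $j\in\mathcal I$ let $\omega_j=(\lambda_j-\lambda_j^2/4)^{1/2}$, so that $\frac34\lambda_j\le\omega_j^2\le\lambda_j$. With an empty maximum read as zero, define
\[
P=\sum_{j\in\mathcal I}\frac{|b_j|^2}{\lambda_j\omega_j},\qquad Q=1+\max_{j\notin\mathcal I}\lambda_j^{-1/2},\qquad\eta=\sqrt\psi+\psi Q .
\]

\begin{lemma}\label{lem}
There are $\eta_0,C_1>0$, depending only on $\delta$ and $\bar\kappa$, such that the following holds whenever $\psi>0$, $\psi P\le8$ and $\eta\le\eta_0$.
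\begin{enumerate}
\item[(i)] In case (a) or (b), if $\psi P\le\pi(1-C_1\eta)$, then $\psi$ is tolerable.
\item[(ii)] In case (a), if $\psi P\ge\pi(1+C_1\eta)$, then \eqref{eq:nom} has an exponentially growing solution for some schedule in $\mathcal S(\psi,\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Steps 1--4 apply to any schedule in $\mathcal S(\psi,\delta)$ and any solution. Fix $T=t_k$ for some $k$. Unmarked integrals are over $[0,T]$, unmarked sums are over $\mathcal I$, and $\|\cdot\|$ is the norm of $L^2(0,T)$.

\emph{Step 1: The action of the slow modes.}
For $j\in\mathcal I$ put $\zeta_j=-\lambda_j/2+\ii\omega_j$ and $z_j=(\dot q_j-\bar\zeta_jq_j)/\omega_j$. Then $|\zeta_j|^2=\lambda_j$ and
\begin{equation}\label{eq:z}
\dot z_j=\zeta_jz_j+b_j^\top u/\omega_j,\qquad q_j=\Im z_j,\qquad\dot q_j=\Im(\zeta_jz_j).
\end{equation}
Define
\[
E=\sum\omega_j|z_j|^2,\quad\Pi=\sum\lambda_j\omega_j|z_j|^2,\quad Z=\sum b_jz_j,\quad S=\sum|b_j||z_j|,\quad S_1=\sum\sqrt{\lambda_j}\,|b_j||z_j| .
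\]
By \eqref{eq:slow} we have $\sum|b_j|^2/\omega_j\le2$. The Cauchy--Schwarz inequality and \eqref{eq:z} give
\begin{equation}\label{eq:S}
|Z|^2\le S^2\le P\,\Pi,\qquad S_1^2\le2\Pi,\qquad|\dot Z|\le\sum|b_j||\dot z_j|\le S_1+2|u| .
\end{equation}
In case (a), $S^2=P\,\Pi$. Write $y=\Im Z+r$, where
\[
r=\sum b_j\Im(\zeta_jz_j)+y_\perp,\qquad y_\perp=\sum_{j\notin\mathcal I}b_j(q_j+\dot q_j).
\]
Then \eqref{eq:z} yields
\begin{equation}\label{eq:Edot}
\dot E=-\Pi+2u^\top\Re Z=-\Pi+\chi\Im(Z^\top Z)+2\chi\,r^\top\Re Z .
\end{equation}

\emph{Step 2: Averaging over a cycle.}
Let $p(t)\in[0,\psi]$ be the failure fraction of the cycle that contains $t$. The primitive $\int_0^t(\chi-p)$ vanishes at every $t_k$ and has modulus at most $\psi\delta$. For absolutely continuous $h$, integration by parts gives the first bound below. Applying it to $|h|^2$ gives the second:
\begin{equation}\label{eq:avg}
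\Big|\int(\chi-p)h\Big|\le\psi\delta\int|\dot h|,\qquad\|\chi h\|\le\sqrt\psi\,\big(\|h\|+\delta\|\dot h\|\big).
\end{equation}

\emph{Step 3: The remaining modes.}
Let $s=\ii\omega$ and $d_\lambda=s^2+\lambda(1+s)$, so that $|d_\lambda|^2=(\lambda-\omega^2)^2+\lambda^2\omega^2$. Then
\[
|s/d_\lambda|\le1/\lambda,\qquad|1/d_\lambda|\le2(1+\lambda^{-1/2})/\lambda,\qquad|s^2/d_\lambda|\le2+1/\lambda .
\]
For the second bound split at $\omega^2=\lambda/2$, and for the third split at $\omega^2=2\lambda$. The transfer matrix from $u$ to $y_\perp$ is
\[
G(s)=\sum_{j\notin\mathcal I}\frac{1+s}{d_{\lambda_j}}\,b_jb_j^\top .
\]
The norm of a matrix $\sum_jh_jb_jb_j^\top$ is at most that of $\sum_j|h_j|b_jb_j^\top$. Hence, by \eqref{eq:sums}, the $H_\infty$ norms of $G(s)$ and $sG(s)$ are at most $3Q$ and $2\bar\kappa+2$.

The adjoint convolution $G^*$ has the same bounds, so \eqref{eq:avg} gives $\|\chi G^*h\|\le C\sqrt\psi\,Q\|h\|$. Put $U=\|u\|$. Since $u=\chi u$, duality gives $\|Gu\|\le C\sqrt\psi\,QU$. Therefore
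\[
\|y_\perp\|\le C\sqrt\psi\,QU+e_0,\qquad\|\dot y_\perp\|\le CU+e_0 .
\]
Here $e_0$ is the sum of the $L^2(0,\infty)$ norms of the zero-input response of $y_\perp$ and of its derivative. It is finite and independent of $T$, and it vanishes if the modes outside $\mathcal I$ start at zero.

Set $J^2=\int\Pi$ and $\bar J=J+e_0$. From these bounds, \eqref{eq:S}, \eqref{eq:avg} and $\psi P\le8$, we obtain
\[
\|\chi r\|\le C\eta(\bar J+U),\qquad\|\chi Z\|\le CJ+C\eta U .
\]
As $U\le\|\chi Z\|+\|\chi r\|$, for small $\eta_0$ it follows that
\begin{equation}\label{eq:U}
U+\|\chi Z\|+\|\dot Z\|+\|S_1\|\le C\bar J,\qquad\|\chi r\|\le C\eta\bar J,\qquad\psi\|Z\|\le\psi\|S\|\le C\eta J .
\end{equation}
Integrate \eqref{eq:Edot} and use \eqref{eq:avg} to replace $\chi$ by $p$ in the middle term. The total error is at most $2\psi\delta\|Z\|\|\dot Z\|+2\|\chi r\|\|\chi Z\|$. Hence
\begin{equation}\label{eq:bal}
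\Big|E(T)-E(0)+J^2-\int p\,\Im(Z^\top Z)\Big|\le C\eta\bar J^2 .
\end{equation}

\emph{Step 4: The constant $\pi$.}
Let $B=\sum_{j,l}|b_j||b_l|\,(\Im(z_jz_l))^+$. By \eqref{eq:slow}, $(\Im(Z^\top Z))^+\le B$, with equality in case (a). We claim that
\begin{equation}\label{eq:rect}
\psi\,\Big|\int\big(B-S^2/\pi\big)\Big|\le C\eta\bar J^2+C\psi\big(E(0)+E(T)\big).
\end{equation}
The mean of $(\sin\vartheta)^+$ is $1/\pi$, so $(\sin\vartheta)^+-1/\pi$ has a periodic primitive $h_0$. The function $H(\varrho e^{\ii\vartheta})=\varrho\,h_0(\vartheta)$ is Lipschitz on $\mathbb C$ and continuously differentiable away from $0$. By \eqref{eq:z}, the product $w=z_jz_l$ satisfies $\dot w=\ii(\omega_j+\omega_l)w+e_{jl}$, where
\[
e_{jl}=-\tfrac12(\lambda_j+\lambda_l)w+z_l\,b_j^\top u/\omega_j+z_j\,b_l^\top u/\omega_l .
\]
Thus, almost everywhere,
\[
\Big|\frac{\der}{\der t}H(w)-(\omega_j+\omega_l)\big((\Im w)^+-|w|/\pi\big)\Big|\le C|e_{jl}| .
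\]
At times when $w=0$, this follows from the Lipschitz bound. Multiply by $|b_j||b_l|/(\omega_j+\omega_l)$, sum over $j,l$, and integrate. By \eqref{eq:slow}, the error and boundary terms are controlled by
\[
\sum_{j,l}\frac{|b_j||b_l||e_{jl}|}{\omega_j+\omega_l}\le CS\,(S_1+|u|),\qquad
\sum_{j,l}\frac{|b_j||b_l||z_j||z_l|}{\omega_j+\omega_l}\le\frac12\Big(\sum\frac{|b_j||z_j|}{\sqrt{\omega_j}}\Big)^2\le E .
\]
Now \eqref{eq:U} gives \eqref{eq:rect}.

\emph{Step 5: Proof of (i).}
We have $p\,\Im(Z^\top Z)\le\psi B$ and $\|S\|^2\le PJ^2$. So \eqref{eq:bal} and \eqref{eq:rect} imply
\[
(1-C\psi)E(T)+\big(1-\psi P/\pi-C\eta\big)J^2\le(1+C\psi)E(0)+C\eta e_0^2 .
\]
If $C_1\ge C+1$ and $\eta_0$ is small, then $J$ is bounded independently of $T$. By \eqref{eq:U}, $u\in L^2(0,\infty)$. System \eqref{eq:modal} is Hurwitz and has a square-integrable input, so its state tends to zero.

\emph{Step 6: Proof of (ii).}
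Start from $x(0)=\varphi_1$ and $v(0)=0$, so that $e_0=0$. Let $t_k=k\delta$ and $h=\Im(Z^\top Z)$. Construct the schedule recursively along this solution. Give cycle $k$ the failure fraction $\psi$ if $h(t_k)>0$, and $\psi^2$ otherwise. The schedule lies in $\mathcal S(\psi,\delta)$. In either case, throughout cycle $k$,
\[
ph\ge\psi h^+-\psi^2|h|-\psi\int_{t_k}^{t_{k+1}}|\dot h| .
\]
Integrating and using \eqref{eq:U}, we get
\[
\int ph\ge\psi\int B-\psi^2PJ^2-2\psi\delta\|Z\|\|\dot Z\|\ge\psi\int B-C\eta J^2 .
\]
Since now $\|S\|^2=PJ^2$, the estimates \eqref{eq:bal} and \eqref{eq:rect} give
\[
(1+C\psi)E(T)\ge(1-C\psi)E(0)+\big(\psi P/\pi-1-C\eta\big)J^2 .
\]
Write $J_k$ for the value of $J$ at $T=t_k$. For $C_1\ge C+1$ and small $\eta_0$, we obtain $2E(t_k)\ge\eta J_k^2$. By \eqref{eq:z} and $U\le CJ$, there are $c',c''>0$, independent of $k$, such that
\[
|z_1(t)|\ge c'e^{-(t-t_k)/2}J_k-c''\sqrt{t-t_k}\,J_{k+1}\qquad(t_k\le t\le t_{k+1}).
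\]
If $J_{k+1}\le2J_k$, then $|z_1|\ge c'J_k/2$ on an initial part of the cycle whose length does not depend on $k$. So in all cases $J_{k+1}/J_k$ exceeds a constant larger than one. As $J_1>0$, both $J_k$ and $|z_1(t_k)|$ grow geometrically. The coefficients of \eqref{eq:nom} are bounded, so $|\xi(t)|$ grows exponentially between the times $t_k$ as well.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:exact}, Corollary~\ref{cor} and Theorem~\ref{thm:all}}\label{app:thms}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Since $\varphi_1^\top K\varphi_1\le\lambda_1$, we have $\lambda_1\le(\Psi/\pi)^2$. For small $\varepsilon_0$, case (a) therefore applies, with
\[
P=\frac{\pi}{\Psi}\,(1-\lambda_1/4)^{-1/2}=\frac\pi\Psi\,(1+O(\varepsilon)),\qquad Q=1+\lambda_2^{-1/2}.
\]
Every $\psi\le2\Psi$ satisfies $\psi P\le8$ and $\eta\le4\varepsilon$. Choose $C$ large and then $\varepsilon_0$ small. Lemma~\ref{lem}(i) applies to $\psi=(1-C\varepsilon)\Psi$, and Lemma~\ref{lem}(ii) applies to $\psi=(1+C\varepsilon)\Psi$. The sets $\mathcal S(\psi,\delta)$ increase with $\psi$, which gives the bounds on $\psi_c$. The schedule of Step 6 is deterministic, so Proposition~\ref{prop:mean} gives the statement with noise.
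\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Write $\lambda=\lambda_1$ and $\varphi=\varphi_1$.

(i) By \eqref{eq:eig}, $\lambda\le\kappa/N=o(\mu)$, and so $\varphi=\kappa\varphi(1)(\lambda I-L)^{-1}e_1$. Let $(\mu_j,w_j)$, $j\ge2$, be the nonzero eigenvalues of $L$ with orthonormal eigenvectors. Taking the first coordinate and the squared norm of $\varphi$ gives
\[
\frac1\kappa=\frac1{N\lambda}-\sum_{j\ge2}\frac{w_j(1)^2}{\mu_j-\lambda},\qquad
\frac1{\kappa^2\varphi(1)^2}=\frac1{N\lambda^2}+\sum_{j\ge2}\frac{w_j(1)^2}{(\mu_j-\lambda)^2}.
\]
The first sum equals $(1+o(1))R$ and is at most $1/(N\lambda)$. The second sum is therefore at most $1/(N\lambda(\mu-\lambda))=o(1/(N\lambda^2))$. Hence
\[
\lambda\sim\frac{\kappa}{N(1+\kappa R)},\qquad\kappa\varphi(1)^2\sim\frac{N\lambda^2}{\kappa},\qquad\Psi\sim\pi\sqrt{\frac{\kappa(1+\kappa R)}N}.
\]
The hypothesis and $\lambda_2\ge\mu$ give $\varepsilon\to0$, and Theorem~\ref{thm:exact} applies. The last sentence of (i) follows from $R\le1/\mu$.

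(ii) Let $\mu\ge\mu_0>0$ and put $a=\varphi^\top K\varphi$. Then $a\le\lambda\le\kappa\ell/N\to0$. From
\[
\mu_0(\lambda-a)=\mu_0\,\varphi^\top L\varphi\le|L\varphi|^2=|\lambda\varphi-K\varphi|^2\le\lambda^2+\kappa a
\]
we get $a\asymp\lambda$, and so $\Psi\asymp\sqrt\lambda$. Write $\varphi=\alpha\one+\varphi_\perp$ with $\varphi_\perp\perp\one$. Then $|\varphi_\perp|^2\le\lambda/\mu_0$ and $N\alpha^2\to1$. Moreover,
\[
|\alpha|\sqrt{\kappa\ell}\le\sqrt a+\sqrt\kappa\,|\varphi_\perp|=O(\sqrt\lambda).
\]
Thus $\lambda\asymp\ell/N$ and $\varepsilon\to0$, and Theorem~\ref{thm:exact} applies again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Use case (b), in which $Q\le2$. Since $M\one=\kappa e_1$,
\[
\sum_{j=1}^N\frac{|b_j|^2}{\lambda_j}=\kappa\,e_1^\top M^{-1}e_1=1,\qquad
\sum_{j=1}^N\frac{|b_j|^2}{\lambda_j^2}=\kappa\,|M^{-1}e_1|^2=\frac N\kappa .
\]
For $\lambda_j\le1$ we have $1/\omega_j\le1+\lambda_j^{-1/2}$. The Cauchy--Schwarz inequality then gives $P\le1+\sqrt{N/\kappa}$. Every $\psi\le\pi\sqrt{\kappa/N}$ has $\eta=O(N^{-1/4})$. So for large $C$ and $N$, Lemma~\ref{lem}(i) applies to $\psi=(1-CN^{-1/4})\pi\sqrt{\kappa/N}$. Enlarging $C$ makes the bound trivial for the remaining $N$. On complete graphs $\mu\to\infty$ and $R\to0$, so Corollary~\ref{cor}(i) gives optimality.
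\end{proof}

\subsection{Proof of Proposition~\ref{prop:noise}}\label{app:noise}

\begin{proof}
Here $C$ depends only on the fixed data, and $c\le1/2$. Consider the positive definite forms
\[
V=|x|^2+x^\top v+\tfrac12|v|^2+v^\top M^{-1}v+x^\top Mx,\qquad Y=|v|^2+x^\top Mx+v^\top Mv .
\]
Put $y=x+v$ and $n=(1-\chi)D(\beta_1x+\beta_2v)$. Using $\kappa M^{-1}e_1=\one$, the It\^o generator gives
\[
\mathcal LV=-Y+\chi\big(\kappa y_1^2+2y_1\one^\top v\big)+F^\top(y+2M^{-1}v)+n^\top\big(\tfrac12I+M^{-1}\big)n .
\]
We have $\kappa y_1^2\le y^\top My\le2Y$ and $|\one^\top v|\le\sqrt{NY}$. Also $|F|\le Cc\lambda_1\sqrt Y$ and $|y+2M^{-1}v|\le C\sqrt Y/\lambda_1$. The matrix $D$ is symmetric, with $0\le D\le CM$ and $M\le CI$. Hence $DM^{-1}D\le CM$ and $D^2\le CM$, so the noise term is at most $Cc^2Y$. For small $c$, these bounds give
\[
\mathcal LV\le-\tfrac12Y+C\sqrt N\,\chi Y,\qquad\mathcal LY\le CY .
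\]
By the second inequality, $\Ex Y(t)\le e^{C\delta}\,\Ex Y(s)$ for $s\le t$ in the same cycle. Consequently
\[
\int_{s_k}^{t_{k+1}}\Ex Y\le e^{C\delta}\frac{\psi}{1-\psi}\int_{t_k}^{s_k}\Ex Y .
\]
If $\psi\sqrt N\le c$ and $c$ is small, the first inequality now yields
\[
\Ex V(t_{k+1})-\Ex V(t_k)\le-\frac14\int_{t_k}^{t_{k+1}}\Ex Y\le-\frac{\theta e^{-C\delta}}4\,\Ex Y(t_{k+1}).
\]
On a given network, $V$ and $Y$ are both comparable to $|\xi|^2$. Thus $\Ex V(t_k)$ decays geometrically, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:path}}\label{app:path}

We split the motion into two travelling waves, a familiar device for platoons \cite{MHHS}. We then compare the round trips of a wave with a random walk.

\begin{proof}
After normalization the path has unit weights. Let $m=2N$ be large, and put $k(t)=\kappa(1-\chi(t))$ for $t\ge0$ and $k(t)=\kappa$ for $t<0$. The constants $C,C'$ depend only on $\kappa,\psi,\delta$.

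\emph{Step 1: A scalar equation.}
Consider the system
\begin{equation}\label{eq:wave}
\dot g_j=g_{j-1}-g_j\quad(1\le j\le m),\qquad g_0=g_m-2w,\qquad\dot w=k(t)\Big(\frac{g_{m-1}+g_m}2-w\Big).
\end{equation}
Set $x_i=g_i+g_{m+1-i}$ for $1\le i\le N$. Then $y_i:=x_i+\dot x_i=g_{i-1}+g_{m-i}$. Differentiating twice gives $\ddot x_i=y_{i-1}-2y_i+y_{i+1}$ for $2\le i\le N$, where $y_{N+1}=y_N$. Also $\dot x_1=g_{m-1}-g_1-2w$, and so
\[
\ddot x_1=y_2-y_1-2\dot w=y_2-y_1-ky_1 .
\]
Thus $x$ solves \eqref{eq:nom}. Every initial state arises in this way. Indeed, set $g_N=0$, determine $g_{i-1}$ and $g_{m+1-i}$ from $y_i$ and $x_i$ for $i=N,\dots,1$, and put $w=(g_m-g_0)/2$.

Let $g=g_0$ on $[0,\infty)$ and $g=0$ on $(-\infty,0)$. By \eqref{eq:wave}, it suffices to show that $g$ decays exponentially. On $(0,\infty)$ define the probability densities
\[
\gamma_j(s)=\frac{s^{j-1}e^{-s}}{(j-1)!},\qquad A_t(a)=k(t-a)\exp\Big(-\int_{t-a}^tk\Big).
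\]
Assumption~\ref{as:fail} gives $\int_{t-a}^tk\ge\kappa(1-\psi)(a-2\delta)$. So $A_t$ has a uniform exponential tail, and its first two moments $\alpha_1(t),\alpha_2(t)$ are at most $C$. Variation of constants in \eqref{eq:wave} gives
\begin{equation}\label{eq:volt}
(I+\mathcal T)g=e,\qquad(\mathcal Th)(t)=\int_0^\infty\Gamma_t(s)h(t-s)\,\der s,\qquad\Gamma_t=A_t*(\gamma_{m-1}+\gamma_m)-\gamma_m .
\end{equation}
The function $e$ comes from the initial state. It vanishes for $t<0$ and decays exponentially. Note that $\int\Gamma_t=1$.

\emph{Step 2: The kernel is almost a probability density.}
Put $X=(m-1)/s$. For $a\ge0$ and $m\ge5$,
\[
\frac{\gamma_m(s-a)}{\gamma_m(s)}=e^a\big((1-a/s)^+\big)^{m-1}\ge1+a(1-X)-a^2\,\frac{X^2+2X}{m-1}.
\]
For $a\le s/2$ this follows from $\log(1-z)\ge-z-z^2$ on $[0,\frac12]$ and from $e^z\ge1+z$. For $a>s/2$ the right side is negative. Since also $\gamma_{m-1}(s-a)\ge X\gamma_m(s-a)$, we obtain
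\[
\frac{\Gamma_t}{\gamma_m}\ge1+\Delta_t,\qquad\Delta_t=X-1+\alpha_1(t)(1-X^2)-\alpha_2(t)\,\frac{X(X+1)(X+2)}{m-1}.
\]
Let $\langle\cdot\rangle$ denote the average under $\gamma_m$. Then $\langle X^j\rangle=\prod_{i=1}^j\frac{m-1}{m-i}$ and $\langle(s-m+1)^8\rangle\le Cm^4$. Using $X-1=X(m-1-s)/(m-1)$ and the Cauchy--Schwarz inequality, we find
\[
|\langle\Delta_t\rangle|\le C/m,\qquad\langle\Delta_t^4\rangle\le C/m^2,\qquad\langle\Delta_t^2\rangle\le C/m .
\]
Let $r_t=\max\{\Gamma_t/\gamma_m,\frac12\}$. Pointwise,
\[
0\le r_t-\Gamma_t/\gamma_m\le8\Delta_t^4,\qquad1/r_t\le1-\Delta_t+2\Delta_t^2 .
\]
Hence $1\le\langle r_t\rangle\le1+C/m^2$, and the probability density $\widehat\Gamma_t=r_t\gamma_m/\langle r_t\rangle$ satisfies
\begin{equation}\label{eq:kernel}
\int|\widehat\Gamma_t-\Gamma_t|\le\frac C{m^2},\qquad\int\frac{\gamma_m^2}{\widehat\Gamma_t}\le1+\frac Cm
\end{equation}
for all $t$ and all schedules.

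\emph{Step 3: A contraction.}
Let $\widehat{\mathcal T}$ be the operator with kernel $\widehat\Gamma_t$. Operator norms below refer to the supremum norm on $\mathbb R$. Fix $t$ and a measurable $h$ with $|h|\le1$. Consider a walk $T_0=t$, $T_{i+1}=T_i-S_i$, $0\le i\le m$, under two laws. Under $\widehat{\mathbb P}$, the step $S_i$ has conditional density $\widehat\Gamma_{T_i}$. Under $\mathbb P_0$, the steps are independent with density $\gamma_m$. Put
\[
Y=1-\tfrac12\big(h(T_m)-h(T_{m+1})\big)\in[0,2].
\]
Under $\mathbb P_0$, the variables $t-T_m$ and $t-T_{m+1}$ have densities $\gamma_{m^2}$ and $\gamma_{m^2+m}$. Since
\[
\int|\gamma_j-\gamma_{j+1}|=\int|1-s/j|\,\gamma_j(s)\,\der s\le j^{-1/2},
\]
these two densities are at $L^1$ distance at most $1$. Thus $\Ex_0Y\ge\frac12$.

By \eqref{eq:kernel} and successive conditioning, the likelihood ratio $\Lambda=\der\mathbb P_0/\der\widehat{\mathbb P}$ satisfies $\widehat\Ex\Lambda^2\le(1+C/m)^{m+1}\le C'$. Therefore
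\[
\tfrac14\le\big(\widehat\Ex[\Lambda Y]\big)^2\le C'\,\widehat\Ex Y^2\le2C'\,\widehat\Ex Y .
\]
The same holds with $-h$ in place of $h$. Hence $\frac12\widehat{\mathcal T}^m(I-\widehat{\mathcal T})$ has norm at most $1-1/(8C')$. By \eqref{eq:kernel}, for $j\le m+1$ we have $\|\mathcal T^j-\widehat{\mathcal T}^j\|\le(1+C/m^2)^j-1=O(1/m)$. So there is $N_0$, independent of the schedule, such that for $N\ge N_0$,
\[
\mathcal U=\tfrac12\mathcal T^m(I-\mathcal T)\quad\text{satisfies}\quad\|\mathcal U\|\le1-1/(16C').
\]

\emph{Step 4: Decay.}
Since $m$ is even, $1-\frac12z^m(1-z)=q(z)(1+z)$ for a polynomial $q$. Then \eqref{eq:volt} gives
\[
g=\mathcal Ug+q(\mathcal T)e .
\]
For fixed $m$, the kernels $\Gamma_t$ have a uniform exponential tail. Hence $\sup_t\int|\Gamma_t(s)|(e^{\nu s}-1)\,\der s\to0$ as $\nu\downarrow0$. For small $\nu>0$, the operator $\mathcal U$ is therefore still a strict contraction in the norm $\sup_te^{\nu t}|h(t)|$, and $q(\mathcal T)e$ has finite norm. As $\mathcal U$ is causal, $\sup_{t\le T}e^{\nu t}|g(t)|$ is bounded independently of $T$. Thus $g$ decays exponentially.
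\end{proof}

\end{document}
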